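# Self-Tuning Barometer-Aided Attitude Estimation at Bounded Speed, Without Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence guarantees of existing barometer-aided attitude observers require persistently exciting acceleration, which excludes hover. We ask what the barometer contributes when the only assumptions are a bound $V$ on the speed and a bound $\varepsilon$ on the gyro error. We first treat the steady state, with exact accelerometer and barometer and no magnetometer in the tilt channel. If both bounds are known, the barometer does not improve the worst-case tilt error $2\sqrt{V\varepsilon/g}$ to leading order. If neither is known, it is decisive. With the IMU alone, no estimator has error at most $c\sqrt{V\varepsilon/g}$ for all $V$ and $\varepsilon$, whatever the constant $c$. With a barometer such an estimator exists, and the best constant is exactly a number $c_\star\approx3.10$ defined by a scalar differential equation. We also give an explicit observer for a sampled, noisy barometer, whose only parameter is a bound on the barometer error. It has the same order of accuracy, up to explicit transient, sampling and sensor-error terms. With an exact IMU, it converges on every flight of bounded speed.

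## I. INTRODUCTION

A tilt estimator built on an Inertial Measurement Unit (IMU) must decide how long to trust the gyro. If the accelerometer is averaged over a short time, the vehicle's own acceleration is mistaken for gravity. If it is averaged over a long time, gyro drift corrupts the average. Complementary filters [3], and filters that average in a gyro-stabilized frame [4], settle this by a tuning constant. Others schedule the gain on the norm of the accelerometer reading [5]. The right choice depends both on how the vehicle moves and on how the gyro performs in flight, and neither need be known in advance.

Nyoba Tchonkeu, Berkane and Hamel [1] showed that barometric altitude can resolve the ambiguity between tilt and acceleration. Their Riccati observer recovers the tilt globally and exponentially when the inertial specific acceleration is persistently exciting (PE). Their later work [2] adds a locally exponentially stable observer under PE of the horizontal acceleration. Both conditions fail at hover, in uniform motion, and on every flight confined to a vertical plane.

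A related line of work concerns numerical differentiation. At small angles, IMU-only tilt estimation amounts to differentiating a signal with second derivative at most $g\varepsilon$ under noise at most $V$. For that scalar problem, the best causal constant is Landau's constant $2$ [6], and Seeber and Haimovich [7] attain the optimal constant $2\sqrt2$ when the noise bound is unknown. Their differentiator needs the other bound.

This paper shows that a barometer removes the need to know either bound. With exact accelerometer and barometer, the best constant $c$ in the steady-state error bound $c\sqrt{V\varepsilon/g}$ is as follows.

| | $V,\varepsilon$ known, as $V\varepsilon/g\to0$ | $V,\varepsilon$ both unknown |
|---|---|---|
| IMU alone | $2$ | $\infty$ |
| IMU and barometer | $2$ | $c_\star\approx3.10$ |

The upper left entry is the classical one and serves as a benchmark. The lower right entry is our main result (Theorems 1 and 3). Its mechanism disappears under linearization at hover. Horizontal acceleration *lengthens* the averaged accelerometer vector, gyro drift *shortens* it, and the barometer says how long it would be with neither. Theorem 2 turns this into an observer that extends its averaging window until the two effects balance.

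We use the indistinguishability viewpoint of optimal recovery [8] and the ball-intersection argument behind Kirszbraun's theorem [9]. Intersecting constraints over growing windows follows the idea of Lepski [10] and of Goldenshluger and Nemirovski [11]. Their rules need a noise level, and here the barometer and the curvature of the sphere take its place.

## II. PRELIMINARY MATERIAL

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $r_+=\max\{r,0\}$. The canonical basis of $\mathbb R^3$ is $(e_1,e_2,e_3)$, the unit sphere is $\mathbb S^2$, and the closed unit ball is $\mathbb B$. The matrix $u^\times$ is defined by $u^\times w=u\times w$. Relations involving derivatives hold almost everywhere. For $\xi\in\mathbb B$ and $\Delta=e_3-\xi$,
$$e_3^\top\Delta\ge\tfrac12|\Delta|^2,\qquad\text{with equality if }|\xi|=1.\tag{1}$$
The point $m$ of least norm in a compact convex set $H$ satisfies
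$$b^\top m\ge|m|^2\qquad\text{for all }b\in H.\tag{2}$$

The constant $c_\star$ is defined through the initial value problem
$$X'(\rho)=F(\rho,X(\rho)),\quad X(0)=-1,\qquad F(\rho,x):=\sqrt{\Big(\frac{\rho^2}{4}-\frac{1-x^2}{\rho^2}\Big)_+}.\tag{3}$$

**Lemma 1.** *Problem (3) has a unique solution continuous on $[0,\infty)$. For $\rho>0$ it is smooth, $X'>0$, and*
$$X'^2+\frac{1-X^2}{\rho^2}=\frac{\rho^2}{4}.\tag{4}$$
*There is a unique $c_\star$ with $X(c_\star)=1$. Moreover, $X(\rho)\le-1+\rho^2/4$ on $[0,c_\star]$, and $2\sqrt2<c_\star<10/3$.*

*Proof.* For $|x|\le1$ we have $0\le F\le\rho/2$, so $F$ extends continuously to $\rho=0$. Peano's theorem gives a nondecreasing solution, which is global because $F$ grows linearly in $x$. Every solution satisfies $X\le-1+\rho^2/4$ until it reaches $1$. In particular, $X\le0$ on $[0,2]$. Uniqueness follows because $F$ is nonincreasing in $x$ for $x\le0$, and smooth for $\rho\ge2$.

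Let $G=\rho^4/4+X^2-1$, so that $G(0)=0$. At any $\rho>0$ with $G\le0$, we have $X'=0$ and $G'=\rho^3>0$. If $G(\rho_1)\le0$ for some $\rho_1>0$, the minimum of $G$ over $[0,\rho_1]$ would be attained at such a point, which is impossible. Hence $G>0$ for $\rho>0$. This gives smoothness, $X'>0$ and (4).

Finally, $X'<\rho/2$ while $|X|<1$, so $X(2\sqrt2)<1$. On the other hand,
$$X(10/3)+1\ge\int_{\sqrt2}^{10/3}\sqrt{\rho^2/4-\rho^{-2}}\,d\rho=\tfrac12\Big(\tfrac{\sqrt{2419}}{9}-\arccos\tfrac9{50}\Big)>2.\qquad\blacksquare$$

Numerical integration of (3) gives $c_\star\approx3.10$. No proof uses this decimal value.

## III. PROBLEM DESCRIPTION

As in [1], the position $p$, velocity $v$ and attitude $R\in\mathrm{SO}(3)$ obey
$$\dot p=v,\qquad\dot v=Ra+ge_3,\qquad\dot R=R\omega^\times,\tag{5}$$
where the specific acceleration $a$ and the angular velocity $\omega$ are measurable and locally bounded. The tilt $z=R^\top e_3$ and the altitude $h=e_3^\top p$ satisfy
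$$\dot z=-\omega^\times z,\qquad\ddot h=g+a^\top z.\tag{6}$$
The sensors provide the *record*
$$\omega_m=\omega+n_\omega,\qquad a_m=a+n_a,\qquad y_b=h+n_b,$$
with arbitrary measurable errors. As in the cascade of [1], the magnetometer is reserved for heading and is not part of the record.

A *flight* is a solution of (5) together with a record. It has *type* $(V,\varepsilon,\beta,N)\in[0,\infty)^4$ if, at all times and for some constant vector $v_0$,
$$|v-v_0|\le V,\qquad|n_\omega|\le\varepsilon,\qquad|n_a|\le\beta,\qquad|n_b|\le N.\tag{7}$$
We abbreviate $(V,\varepsilon,0,0)$ to $(V,\varepsilon)$. Any bound on the speed is an admissible $V$, and uniform motion has $V=0$. No excitation is assumed.

To describe steady-state accuracy, we consider flights on $(-\infty,0]$. An *estimator* is any map from their records to estimates $\hat z\in\mathbb R^3$ of $z(0)$. It is *adaptive with constant $c$* if
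$$|\hat z-z(0)|\le c\sqrt{V\varepsilon/g}\tag{8}$$
for all $V,\varepsilon\ge0$ and all flights of type $(V,\varepsilon)$. One map must serve every pair $(V,\varepsilon)$. Since the bounds in (7) can always be enlarged, requiring (8) only for $V,\varepsilon>0$ gives the same notion.

The first objective is to find the smallest such $c$. The second is to obtain the same order of accuracy from a finite record, with errors in all three sensors.

## IV. PROPOSED OBSERVER DESIGN

### A. Tilt Estimation with the Best Constant

Two flights with the same record turn out to be linked by a quadratic differential relation. We first bound the solutions of that relation, in the manner of Landau's inequality.

**Lemma 2.** *Let $w,\Delta:(-\infty,0]\to\mathbb R^3$ be locally Lipschitz, with $\Delta$ bounded and*
$$|w|\le V,\qquad|\dot\Delta|\le\varepsilon,\qquad\dot w^\top\Delta\ge\tfrac g2|\Delta|^2.$$
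*Then $|\Delta(0)|\le c_\star\sqrt{V\varepsilon/g}$.*

*Proof.* By a limiting argument, we may assume $V,\varepsilon>0$. Dividing $w$ by $V$, $\Delta$ by $\sqrt{V\varepsilon/g}$ and time by $\sqrt{V/(g\varepsilon)}$ reduces the claim to $V=\varepsilon=g=1$.

Let $\rho=|\Delta|$ and suppose that $\rho(0)>c_\star$. Let $(t_1,0]$, with $t_1\ge-\infty$, be the maximal interval on which $\rho>0$. On it, define $d=\Delta/\rho$ and $x=w^\top d\in[-1,1]$. Since $\dot d\perp d$,
$$\dot x\ge\frac\rho2-\sqrt{1-x^2}\,|\dot d|,\qquad\dot\rho^2+\rho^2|\dot d|^2\le1.\tag{9}$$
Consider $W=X(\rho)-x$, for which $W(0)>0$. By (9), the Cauchy–Schwarz inequality and (4),
$$\dot W\le\sqrt{X'^2+\frac{1-x^2}{\rho^2}}-\frac\rho2=\sqrt{\frac{\rho^2}{4}+\frac{X^2-x^2}{\rho^2}}-\frac\rho2\le\frac{X+x}{\rho^3}\,W.$$
The last step uses the concavity of the square root. With $\lambda=(X+x)/\rho^3$, it follows that
$$W(t)\ge W(0)\exp\Big(-\int_t^0\lambda\,ds\Big)>0,\qquad t\in(t_1,0].\tag{10}$$
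Thus $x<X(\rho)$ on the whole interval. We split the interval into two sets, and use $|\dot d|\le1/\rho$ in (9).

- Where $\rho^2\le3$, Lemma 1 gives $x<X\le-1/4$. Hence $\lambda\le-1/(6\sqrt3)$. Also $1-x^2\le1-X^2\le\rho^4/4$ by (4), so $\dot x\ge0$.
- Where $\rho^2>3$, we have $\dot x\ge\rho/2-1/\rho\ge1/(2\sqrt3)$. Here $\lambda$ is bounded, because $\Delta$ is.

So $x$ is nondecreasing, and since $|x|\le1$, the second set has measure at most $4\sqrt3$. Then (10) gives $W(t)\ge C_0e^{|t|/(6\sqrt3)}$ for some $C_0>0$.

If $t_1=-\infty$, this contradicts the boundedness of $W$. If $t_1$ is finite, it contradicts $W\le X(\rho)+1\to0$ as $t\downarrow t_1$. $\blacksquare$

Fix a record. For every flight that produces it, and every type $(V_i,\varepsilon_i)$ of that flight, let $\mathcal D_i$ be the closed ball with center $z_i(0)$ and radius $r_i=c_\star\sqrt{V_i\varepsilon_i/g}$. Define
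$$\hat z:=\text{the point of least norm in }\textstyle\bigcap_i\mathcal D_i,\tag{11}$$
with $\hat z=0$ if there is no such flight.

**Theorem 1.** *The intersection in (11) is nonempty. Consequently, for exact accelerometer and barometer, the estimator (11) is adaptive with constant $c_\star$.*

*Proof.* Take two flights $i,j$ with the given record, and set $\Delta=e_3-R_iz_j=R_i(z_i-z_j)$. Then $\dot\Delta=-R_i(\omega_i-\omega_j)^\times z_j$, so $|\dot\Delta|\le\varepsilon_i+\varepsilon_j$.

The flights share $a$ and $h$, so (6) gives $a^\top(z_i-z_j)=0$. Equivalently, $(\dot v_i-ge_3)^\top\Delta=0$. By (1),
$$\dot v_i^\top\Delta=\tfrac g2|\Delta|^2.$$
Apply Lemma 2 with $w=v_i-v_0$, and then again with $i$ and $j$ exchanged. This gives
$$|z_i(0)-z_j(0)|^2\le\frac{c_\star^2}{g}\min\{V_i,V_j\}(\varepsilon_i+\varepsilon_j)\le r_i^2+r_j^2.\tag{12}$$

Now take finitely many of the balls, and write $z_i$ for $z_i(0)$. Let $u$ minimize $f(u)=\max_i(|u-z_i|^2-r_i^2)$ over $\mathbb R^3$. By optimality, $u=\sum_i\alpha_iz_i$ is a convex combination of the centers at which the maximum is attained. Therefore
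$$f(u)=\sum_i\alpha_i\big(|u-z_i|^2-r_i^2\big)=\tfrac12\sum_{i,j}\alpha_i\alpha_j\big(|z_i-z_j|^2-r_i^2-r_j^2\big)\le0.$$
Every finite subfamily thus has a common point, and by compactness so does the whole family. The ball of the true flight belongs to the family, which gives (8). $\blacksquare$

The minimum in (12) is what the barometer provides. A competing explanation of the data cannot move far from the truth by postulating a very fast vehicle with a very good gyro.

**Remark 1.** At the cost of a factor $\sqrt2$, one can also benefit from excitation when it occurs. Among locally Lipschitz paths $u:(-\infty,0]\to\mathbb S^2$ with $\ddot y_b=g+a^\top u$, choose one minimizing $\operatorname{ess\,sup}|\dot u+\omega_m^\times u|$. On a flight of type $(V,\varepsilon)$, the path $z$ is feasible with cost at most $\varepsilon$, and a minimizer exists by the Arzelà–Ascoli theorem.

Then $\Delta=e_3-Ru$ satisfies $|\dot\Delta|\le2\varepsilon$ and $(Ra)^\top\Delta=0$, so Lemma 2 gives $|u(0)-z(0)|\le\sqrt2\,c_\star\sqrt{V\varepsilon/g}$. Suppose also that $|a|\le\bar a$ on $[-\delta,0]$ and $\frac1\delta\int_{-\delta}^0(Ra)(Ra)^\top ds\ge\mu I_3$. Since $|(Ra)^\top\Delta(0)|\le2\bar a\delta\varepsilon$ on that interval, the same estimator has error at most $2\bar a\delta\varepsilon/\sqrt\mu$.

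### B. An Explicit Self-Tuning Observer

The estimator (11) is not an algorithm, and it needs exact altitude. We now consider a flight of type $(V,\varepsilon,\beta,N)$ on $[0,t]$. The observer knows $N$, but not $V$, $\varepsilon$ or $\beta$.

The IMU is integrated without correction:
$$\dot{\check R}=\check R\omega_m^\times,\qquad\ddot q=\check Ra_m,\qquad\check R(0)=I_3,\quad q(0)=\dot q(0)=0.\tag{13}$$
For a window $T\in(0,t/2]$, let $D_Tf=\big(f(t)-2f(t-T)+f(t-2T)\big)/T^2$, and define
$$\phi_T=-\frac1g\check R(t)^\top D_Tq,\qquad\psi_T=1-\frac1g\Big(D_Ty_b+\frac{4N}{T^2}\Big).\tag{14}$$
The vector $\phi_T$ is an averaged accelerometer reading, scaled to equal $z$ at rest. The scalar $\psi_T$ is its vertical component according to the barometer, lowered to allow for barometer error.

Let $\mathcal T\subset(0,t/2]$ be finite and nonempty. Retain the windows $T_1<\dots<T_\ell$ in $\mathcal T$ with $\psi_T\ge1/5$, and set $b_j=\phi_{T_j}/\psi_{T_j}$. Let $\gamma:[1,\ell]\to\mathbb R^3$ be the piecewise linear path with $\gamma(j)=b_j$, and let
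$$H_\sigma=\operatorname{conv}\gamma([1,\sigma]).$$
Let $z^\circ\in\mathbb R^3$ be any auxiliary estimate, such as the output of the Riccati observer of [1], or simply $0$. The estimate $\hat z(t)\in\mathbb B$ is defined by two rules.

- **(R1)** If $H_\ell$ meets $\mathbb B$, let $\sigma^*$ be the least $\sigma$ for which $H_\sigma$ meets $\mathbb B$. Then $\hat z$ is the point of least norm in $H_{\sigma^*}$.
- **(R2)** Otherwise, or if $\ell=0$, $\hat z$ is the projection of $z^\circ$ onto $K=\{u\in\mathbb B: b_j^\top u\ge1\text{ for all }j\}$.

The distance from $0$ to $H_\sigma$ is continuous and nonincreasing in $\sigma$, so $\sigma^*$ exists in (R1). In (R2), the set $K$ is nonempty. It equals $\mathbb B$ if $\ell=0$, and otherwise (2) shows that it contains $m/|m|$, where $m$ is the point of least norm in $H_\ell$.

The next lemma says that the true tilt nearly satisfies the constraint of each window, and that every point of $\mathbb B$ satisfying it is accurate.

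**Lemma 3.** *Consider a flight of type $(V,\varepsilon,\beta,N)$ on $[0,t]$ and a window $T\in(0,t/2]$. Put $A=V/(gT)$, $E=\varepsilon T$ and $C=\sqrt{2N/g}/T$.*

*(a) One has $\phi_T^\top z(t)\ge\psi_T-\eta_T$, where $\eta_T=3V\varepsilon/g+\frac7{12}\varepsilon^2T^2+\beta/g$.*

*(b) If $u\in\mathbb B$ and $\phi_T^\top u\ge\psi_T$, then $|u-z(t)|\le5A+2E+2\sqrt2\,C+\sqrt{2\beta/g}$.*

*(c) If $\psi_T<1/5$, then $A+C>2/5$.*

*Proof.* Let $k(s)=(T-|s-T|)/T^2$ on $[0,2T]$. Then $D_Tf=\int k(s)\ddot f(t-s)\,ds$, and
$$\int k=1,\quad\int sk=T,\quad\int s^2k=\tfrac76T^2,\quad\int|k'|=\frac2T,\quad\int s|k'|=2.$$
For $u\in\mathbb B$, define
$$\xi(s)=R(t-s)\check R(t-s)^\top\check R(t)u,\qquad\Delta(s)=e_3-\xi(s),\qquad\rho=|u-z(t)|.$$
Then $|\Delta(0)|=\rho$. Also $|\Delta'|\le\varepsilon$, because $\frac{d}{dt}(R\check R^\top)=-Rn_\omega^\times\check R^\top$. Substituting $Ra_m=\dot v-ge_3+Rn_a$ and $\ddot h=e_3^\top\dot v$ in (14) gives
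$$g(\phi_T^\top u-\psi_T)=\int k\,\dot v(t-s)^\top\Delta\,ds-g\int k\,e_3^\top\Delta\,ds+r,\tag{15}$$
where
$$r=-\int k\,(Rn_a)(t-s)^\top\xi\,ds+D_Tn_b+\frac{4N}{T^2}\in\Big[-\beta,\ \beta+\frac{8N}{T^2}\Big].$$
Since $k$ vanishes at both endpoints, integration by parts against $v-v_0$ yields
$$\Big|\int k\,\dot v(t-s)^\top\Delta\,ds\Big|\le V\int\big(|k'|(\rho+\varepsilon s)+k\varepsilon\big)ds=g(2A\rho+3AE).\tag{16}$$

(a) Take $u=z(t)$. Then $\rho=0$, and (1) gives $e_3^\top\Delta=|\Delta|^2/2\le\varepsilon^2s^2/2$. Insert this and (16) in (15), noting that $AE=V\varepsilon/g$.

(b) By (1) and Jensen's inequality,
$$\int k\,e_3^\top\Delta\ge\tfrac12\Big(\int k|\Delta|\Big)^2\ge\tfrac12(\rho-E)_+^2.$$
The left side of (15) is nonnegative, so
$$(\rho-E)_+^2\le4A\rho+6AE+8C^2+2\beta/g.$$
If $\rho\le E$, there is nothing to prove. Otherwise, completing the square gives
$$(\rho-E-2A)^2\le4A^2+10AE+8C^2+2\beta/g.$$
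The claim follows because $(3A+E)^2-4A^2-10AE=(2A-E)^2+A^2\ge0$.

(c) Integration by parts gives $|D_Th|\le2V/T$, so $1-\psi_T\le2A+4C^2$. If $A+C\le2/5$, this is at most $2(A+C)\le4/5$. $\blacksquare$

**Theorem 2.** *Consider a flight of type $(V,\varepsilon,\beta,N)$ on $[0,t]$, and put $U=V+\sqrt{2gN}$. For every $z^\circ$, the observer (13), (14), (R1), (R2) satisfies*
$$|\hat z(t)-z(t)|\le\min_{T\in\mathcal T}\Big(\frac{5U}{gT}+\frac52\varepsilon T\Big)+\sqrt{\frac{10\beta}{g}}.\tag{17}$$
*If the IMU is exact ($\varepsilon=\beta=0$), then also*
$$|\hat z(t)-z(t)|\le|z^\circ-z(t)|.\tag{18}$$

*Proof.* Write $z=z(t)$ and fix $T\in\mathcal T$. In the notation of Lemma 3, we must show that
$$|\hat z-z|\le5(A+C)+\tfrac52E+\sqrt{10\beta/g}.$$
If $T$ is not retained, the right side exceeds $2$ by Lemma 3(c), and the claim holds because $\hat z\in\mathbb B$. Assume now that $T=T_j$.

If (R2) applies, then $b_j^\top\hat z\ge1$, and Lemma 3(b) gives the claim.

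If (R1) applies and $j<\sigma^*$, then $\sigma^*>1$, so $|\hat z|=1$ by continuity of the distance. Since $b_j\in H_{\sigma^*}$, (2) gives $b_j^\top\hat z\ge1$, and Lemma 3(b) applies again.

If (R1) applies and $j\ge\sigma^*$, then $\hat z$ is a convex combination of $b_1,\dots,b_j$. As $\eta_T$ is nondecreasing in $T$ and $\psi_{T_i}\ge1/5$, Lemma 3(a) gives $z^\top b_i\ge1-5\eta_T$ for all $i\le j$. Using $|\hat z|\le1$, we obtain
$$|\hat z-z|^2\le2(1-z^\top\hat z)\le10\eta_T=30AE+\tfrac{35}6E^2+10\beta/g.$$
This proves (17), because
$$\big(5A+\tfrac52E\big)^2-30AE-\tfrac{35}6E^2=\big(5A-\tfrac12E\big)^2+\tfrac16E^2\ge0.$$

Finally, let $\varepsilon=\beta=0$. Lemma 3(a) gives $z^\top b_j\ge1$ for every $j$. Under (R1), this implies $z^\top\hat z\ge1$, hence $\hat z=z$. Under (R2), it implies $z\in K$, and projection onto the convex set $K$ does not increase the distance to $z$. $\blacksquare$

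The observer therefore satisfies the error bound of the best window in $\mathcal T$ without knowing which window that is. With an exact IMU, (18) shows that it also inherits the exponential convergence of the Riccati observer whenever that observer supplies $z^\circ$ and converges exponentially.

### C. Attitude Estimation on SO(3)

Suppose that a magnetometer provides $m_{\mathcal B}=R^\top m_{\mathcal I}$, where $m_{\mathcal I}\in\mathbb S^2$ is known and $\nu=|e_3\times m_{\mathcal I}|>0$. Let $\Theta(u,m)$ be the rotation whose columns are $u/|u|$, $(u\times m)/|u\times m|$ and their cross product. The TRIAD construction [12] gives
$$\hat R=\Theta(e_3,m_{\mathcal I})\,\Theta(\hat z,m_{\mathcal B})^\top,\tag{19}$$
which equals $R$ when $\hat z=z$.

If $\rho=|\hat z-z|<\nu$, then (19) is well defined. The inequality $\big|u/|u|-w/|w|\big|\le2|u-w|/|w|$ shows that the columns of $\Theta(\hat z,m_{\mathcal B})$ and $\Theta(z,m_{\mathcal B})$ differ by at most $2\rho$, $2\rho/\nu$ and $4\rho/\nu$. Hence
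$$\|\hat R-R\|\le5|\hat z-z|/\nu.\tag{20}$$

### D. Discrete-Time Implementation

Let the barometer be sampled with period $\tau$. At a sampling time $t\ge2\tau$, we use the dyadic windows $\mathcal T=\{\tau,2\tau,4\tau,\dots\}\cap(0,t/2]$. Then (14) involves only sampled values, and there are at most $\log_2(t/\tau)$ points $b_j$. The analysis treats the integration (13) and the convex computations as exact.

> **Algorithm 1** (at each barometer sample)
>
> 1. Advance (13), and store $q(t)$ and $y_b(t)$.
> 2. Evaluate (14) on the dyadic windows, and form $b_j$ for those with $\psi_T\ge1/5$.
> 3. If the convex hull of the $b_j$ meets $\mathbb B$, locate $\sigma^*$ by bisection and apply (R1). Otherwise apply (R2).
> 4. Compute $\hat R$ from (19) whenever it is defined.

**Corollary 1.** *On a flight of type $(V,\varepsilon,\beta,N)$, Algorithm 1 satisfies, at every sampling time $t\ge2\tau$,*
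$$|\hat z(t)-z(t)|\le\frac{15}2\sqrt{\frac{U\varepsilon}{g}}+\sqrt{\frac{10\beta}{g}}+\frac{20U}{gt}+\frac52\varepsilon\tau.\tag{21}$$
*In particular, with exact IMU and magnetometer, $\nu>0$, and barometer error at most $N$, the tilt and attitude errors are $O(1/t)$ on every flight of bounded speed.*

*Proof.* The largest window $T_{\max}$ exceeds $t/4$. If $U=0$, use $T=\tau$ in (17). If $\varepsilon=0$, use $T=T_{\max}$. Otherwise let $T^*=\sqrt{2U/(g\varepsilon)}$, so that
$$\frac{5U}{gT}+\frac52\varepsilon T=\frac52\sqrt{\frac{2U\varepsilon}g}\Big(\frac{T^*}T+\frac T{T^*}\Big).$$
If $\tau\le T^*\le T_{\max}$, some window is within a factor $\sqrt2$ of $T^*$, and the bracket is at most $3/\sqrt2$. If $T^*<\tau$, use $T=\tau$ and $T^*/T\le1$. If $T^*>T_{\max}$, use $T=T_{\max}$ and $T/T^*\le1$. Each case gives (21), and the attitude claim follows from (20). $\blacksquare$

Memory can be bounded by capping the windows at a dyadic value $\bar T$. For $t\ge2\bar T$, the same proof replaces $20U/(gt)$ by $5U/(g\bar T)$.

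## V. OPTIMALITY RESULTS

We now construct pairs of flights that no estimator can distinguish. Call an estimator *exact* if it returns $z(0)$ on every flight of bounded speed with error-free sensors. Every adaptive estimator is exact.

**Theorem 3.**

*(i) For every $c<c_\star$ there is $\kappa_0>0$ such that, whenever $0<V\varepsilon/g\le\kappa_0$, every exact estimator has error greater than $c\sqrt{V\varepsilon/g}$ on some flight of type $(V,\varepsilon)$. Hence $c_\star$ is the smallest possible constant in (8).*

*(ii) Every estimator that ignores the barometer has error at least $1$ on some flight of a type $(V,\varepsilon)$ with $V\varepsilon=0$. Hence it is not adaptive with any constant.*

*(iii) Let $\varepsilon>0$. Every exact estimator has error at least $2\sin(\theta_0/2)$, with $\theta_0=\min\{\pi,(24N\varepsilon^2/g)^{1/4}\}$, on some flight of type $(0,\varepsilon,0,N)$. It has error at least $\min\{2,\sqrt{2\beta/g}\}$ on some flight of type $(0,\varepsilon,\beta,0)$.*

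*Proof.* (i) Choose $0<\rho_0<\rho_1<c_\star$ with $\rho_1/\sqrt{1+\rho_0^2}>c$. We define Lipschitz functions $\rho,\vartheta,x,y$ of a scaled time $s$, and denote their derivatives by a subscript $s$. They are constant for $s\le0$. On $[0,\rho_0]$, set
$$\rho=s,\quad\vartheta=0,\quad x=X(\rho_0)-\tfrac14(\rho_0^2-s^2),\quad y=\sqrt{1-X(\rho_0)^2}.$$
For $s\ge\rho_0$, follow the spiral
$$\rho_s=\frac{2X'(\rho)}\rho,\quad\vartheta_s=\frac{2y}{\rho^3},\quad x=X(\rho),\quad y=\sqrt{1-x^2},$$
until $\rho=\rho_1$. This happens at a finite time $s_1$, because $X'>0$. By direct computation on the first piece, and by (4) on the second, we have on $(-\infty,s_1]$
$$\rho_s^2+\rho^2\vartheta_s^2\le1,\qquad x_s+y\vartheta_s=\frac\rho2,\qquad\sqrt{x^2+y^2}\le1+\frac{\rho_0^2}4.\tag{22}$$

Put $V_0=V/(1+\rho_0^2)$, $\kappa=V_0\varepsilon/g$, $t=\sqrt\kappa\,(s-s_1)/\varepsilon$ and $\theta=\sqrt\kappa\,\rho$. Let $d=(\cos\vartheta,\sin\vartheta,0)^\top$, and define
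$$x_\kappa=x+\int_0^s\Big(\frac{\tan(\theta/2)}{\sqrt\kappa}-\frac\rho2\Big)ds,$$
$$v=V_0\,(x_\kappa d-y\,e_3\times d),\qquad u=\cos\theta\,e_3-\sin\theta\,d.$$
Since $x_\kappa=x+O(\kappa)$ uniformly, (22) gives $|v|\le V$ for small $\kappa$. It also gives $|\dot u|\le\varepsilon$ and $d^\top\dot v=g\tan(\theta/2)$.

The first flight has $R\equiv I_3$, $h\equiv0$, velocity $v$, and $a=\dot v-ge_3$. The second coincides with it for $s\le0$, has the same $a$, and has angular velocity $\dot u\times u$. By (6), its tilt is $u$, and its altitude satisfies
$$\ddot h=g+a^\top u=g\big(1-\sin\theta\tan(\theta/2)-\cos\theta\big)=0.$$
Let the gyro read $\dot u\times u$ on both flights. The records are then equal.

The first flight has type $(V,\varepsilon)$. The second has error-free sensors, and its speed is bounded because its velocity is constant for $s\le0$. An exact estimator must therefore return $u(0)$. As $\kappa\to0$, its error on the first flight is
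$$2\sin\frac{\sqrt\kappa\,\rho_1}2=(1+o(1))\frac{\rho_1}{\sqrt{1+\rho_0^2}}\sqrt{\frac{V\varepsilon}g}.$$

(ii) Fix $\varepsilon>0$ and $\theta_0\in[0,\pi]$, and let $\theta(t)=(\theta_0+\varepsilon t)_+$. The first flight is at rest, with $R\equiv I_3$, $h\equiv0$ and $a=-ge_3$. The second coincides with it while $\theta=0$, and has $R=\exp(\theta e_2^\times)$ and the same $a$. On both, the gyro reads $\dot\theta e_2$.

The IMU records are equal. The types are $(0,\varepsilon)$ and $(V,0)$ for some finite $V$, and the final tilts are $2\sin(\theta_0/2)$ apart. For $\theta_0=\pi$, one of the two errors is at least $1$.

(iii) In the pair just constructed, the second flight satisfies $\ddot h=g(1-\cos\theta)\le g\theta^2/2$. Hence $0\le h\le g\theta_0^4/(24\varepsilon^2)$. If this is at most $N$, its full error-free record is also a record of the resting vehicle, with type $(0,\varepsilon,0,N)$. An exact estimator returns the tilt of the second flight, which proves the first claim.

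For the second claim, give the second flight the specific acceleration $a=-ge_3-g(1-\cos\theta)z$, where $z$ is its tilt. Then $a^\top z=-g$, so $h\equiv0$. Its record is also a record of the resting vehicle, with type $(0,\varepsilon,\beta,0)$, provided that $g(1-\cos\theta_0)\le\beta$. This condition is $2\sin(\theta_0/2)\le\sqrt{2\beta/g}$. $\blacksquare$

Up to constants, the first term of (21) is $\sqrt{V\varepsilon/g}+(N\varepsilon^2/g)^{1/4}$. Theorem 3 thus shows that, for small errors and $\varepsilon>0$, no exact estimator improves the order of the first two terms of (21).

It remains to justify the first column of the table in Section I. The upper bound below is the classical finite-difference estimate [7], transferred to $\mathrm{SO}(3)$. The point is that the lower bound survives the addition of a barometer.

**Proposition 1.** *Let $V,\varepsilon>0$ be known, and put $\kappa=V\varepsilon/g$. On flights of type $(V,\varepsilon)$, an IMU-only estimator has error at most $2\sqrt\kappa+\kappa$. Every estimator, even with an exact barometer, has worst-case error at least $\sqrt{1-e^{-4\kappa}}$.*

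*Proof.* Let $T=2\sqrt{V/(g\varepsilon)}$ and $\hat z=-\frac1{gT}\check R(0)^\top\int_{-T}^0\check Ra\,ds$. For $u\in\mathbb S^2$, define $\xi$ as in the proof of Lemma 3, with $t=0$. Integration by parts gives
$$u^\top(\hat z-z(0))=\frac1T\int_0^Te_3^\top(\xi(s)-\xi(0))\,ds-\frac1{gT}\int_0^T\dot v(-s)^\top\xi(s)\,ds\le\frac{\varepsilon T}2+\frac{2V}{gT}+\kappa.$$
The right side equals $2\sqrt\kappa+\kappa$.

For the lower bound, let $\cos\theta_0=e^{-2\kappa}$ with $\theta_0\in(0,\pi/2)$, and let $\theta=(\theta_0+\varepsilon t)_+$. Consider the mirror flights
$$R_\pm=\exp(\pm\theta e_2^\times),\qquad a=-\frac{g\,e_3}{\cos\theta},\qquad\omega_m=0,$$
both initially at rest at the same point. They satisfy $\dot v_\pm=\mp g\tan\theta\,e_1$, so their altitudes and records coincide. Each velocity covers a segment of length $(g/\varepsilon)\ln\sec\theta_0=2V$, so both have type $(V,\varepsilon)$. Their final tilts are $2\sin\theta_0=2\sqrt{1-e^{-4\kappa}}$ apart. $\blacksquare$

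Mirror flights on $[0,t]$ with the constant angle $\theta=\arctan(2V/(gt))$ have type $(V,0)$ and equal records. Hence the rate $1/t$ in Corollary 1 cannot be improved uniformly over flights of that type.

## VI. CONCLUSION

For flights of bounded speed, with no excitation assumed, a barometer leaves the leading-order worst-case accuracy of a well-tuned tilt filter unchanged, but makes the tuning unnecessary. With exact accelerometer and barometer, one estimator attains the steady-state error $c_\star\sqrt{V\varepsilon/g}$ for all $V$ and $\varepsilon$. This constant is optimal, and no finite constant is possible with the IMU alone (Theorems 1 and 3). An explicit convex-hull observer attains the same order from sampled, noisy data, up to the additional terms in (21), given only a bound on the barometer error.

The explicit observer has the constant $15/2$ rather than $c_\star$, and it has not been tested on flight data. Its square-root sensitivity to accelerometer error is unavoidable for exact estimators, so accelerometer calibration matters. Whether a finite-dimensional recursive observer can attain $c_\star$ remains open.
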